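# How Accurate Can Defeatist Search Be in the Worst Case?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram and Gray bounded the worst-case error of defeatist nearest-neighbor search by the quantization performance and the margins of the tree. We ask what the best possible worst-case guarantee is. On $n$ uniformly random points in a cube of fixed dimension $d\ge2$, with high probability, every hyperplane tree with logarithmic query cost and at most $k$ duplicate entries has approximation factor $\Omega((n/(k+1))^{1-1/d}/\log^2 n)$. We match this up to logarithmic factors on every dataset of fixed doubling dimension $d>1$, in any ambient dimension. With no duplicates our factor is $O(n^{1-1/d})$. Our trees have logarithmic depth if the data have polynomial spread or a bounded expansion constant. We also give a planar dataset on which the split with both the best quantization and the largest balanced hard margin has factor $\Omega(n)$, while a split that is worse in both respects has factor at most $5$.

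## 1 Defeatist nearest-neighbor search

Defeatist search sends a query down one path of a binary space-partitioning tree (BSP-tree) and returns the best candidate stored where the path ends. Ram and Gray [1] proved a guarantee for this procedure under conditions on expansion, balance, quantization and outliers. The returned point is at most $d^u/\gamma$ times farther than the nearest neighbor, where $\gamma$ is the smallest margin in the tree and $d^u$ decreases as quantization improves. They concluded that one should choose trees with low quantization error and large margins.

This leaves two questions. *How small could any such guarantee be, for any tree? And do quantization and margins lead to a tree that attains it?* After reviewing earlier work in Section 2, we give the following answers.

- In Section 3 we show that, on uniformly random data in fixed dimension $d\ge2$, every tree with a balanced root and no duplicates has approximation factor $\Omega(n^{1-1/d}/\log n)$. This bounds the actual error, so it limits every refinement of the analysis in [1]. A second bound allows unbalanced trees and $k$ duplicates, and charges for query cost instead.

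- Also in Section 3, we give a planar example on which the *kd*, principal-axis, two-means and hard max-margin rules all choose the same root split, with factor at least $n/32$.

- In Section 4 we build, for any data of doubling dimension $d>1$, a tree with one data point per leaf and factor $O(n^{1-1/d})$. With $k<n$ extra leaves we obtain
$$O\!\left(\Big(\frac{n}{k+1}\Big)^{1-1/d}\log^2\frac{2n}{k+1}\right).$$
In particular, $(1+\varepsilon)n$ leaves suffice for a factor that depends on neither $n$ nor the ambient dimension.

All results concern the distance error of the worst query. They make no claim about the mean errors measured in [1].

## 2 Search and explainable clustering

Let $S\subset\mathbb R^D$ have $n\ge2$ points. Each internal node of a BSP-tree $T$ cuts its cell with a hyperplane, and each leaf holds a nonempty list of points of $S$. A query $q$ is answered with the closest point $p(q)$ in the list of its leaf. Write $d_q^*=\min_{x\in S}\|q-x\|$. Logarithms are binary.

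**Definition 2.1.** *The **approximation factor** $\alpha(T)$ is the least $\alpha$ such that $\|q-p(q)\|\le\alpha d_q^*$ for all $q\in\mathbb R^D$. The **cost** of $T$ is the maximum over leaves of depth plus list length. The **redundancy** of $T$ is the total list length minus $n$.*

Thus $\alpha(T)-1$ is the worst-case distance error of [1]. We only consider trees with finite $\alpha$. In such a tree every data point is listed in its own leaf, because it could be the query. The search of [1] with traversal depth $l$ corresponds to a tree truncated at depth $l$, with redundancy $0$. A split is $\omega$-*balanced* if each side receives at least a $(1-\omega)/2$ fraction of the node's points.

**Search.** Other analyses of defeatist search are probabilistic. Dasgupta and Sinha [2] bound the failure probability of randomized trees. Bazzani and Dasgupta [3] study median *kd*-trees on random data, and Khanna, Padaki and Waingarten [4] learn trees for a query distribution. Spill trees [5] copy points lying near a split into both children, and our construction starts from that idea. Approximate Voronoi diagrams [6, 7, 8] achieve factor $1+\varepsilon$ for all queries, with more general cells and with storage measured only up to constant or larger factors. We study the range from $n$ to $2n$ stored points, over which the achievable factor falls from polynomial to constant.

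**Explainable clustering.** The closest earlier result is by Laber and Murtinho [9]. For fixed $d$, restricting an $n$-center clustering in $\mathbb R^d$ to an axis-parallel tree with $n$ leaves costs a factor $\Theta(n^{1-1/d})$. The exponent in our theorems is theirs. Their lower bound applies only to axis-parallel cuts. Their upper bound uses the ambient dimension, may move the centers, and competes with one global radius. Search must return a data point and compete with each query's own distance $d_q^*$, so it must succeed at all radii at once.

Charikar and Hu [10] choose thresholds outside forbidden intervals, as we do, and Makarychev and Shan [11] exploit extra leaves. Both bound a sum of costs over a given point set. Table 1 compares the worst-case results.

| Source | Setting | Factor |
|---|---|---|
| [1] | balanced trees, four conditions | at most $d^u/\gamma$ |
| [9] | axis-parallel cuts, one radius, movable centers | $\Theta(n^{1-1/d})$ |
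| Theorem 3.1 | any hyperplanes, cost $h$, uniform data | $\Omega(m^{1-1/d}/(h\log n))$ |
| Theorem 4.1 | doubling dimension $d>1$, $k=0$ | $O(n^{1-1/d})$ |
| Theorem 4.2 | doubling dimension $d>1$, $k<n$ | $O(m^{1-1/d}\log^2 2m)$ |

Table 1: **Worst-case factors.** Here $k$ bounds the redundancy and $m=n/(k+1)$.

## 3 Lower bounds for BSP-tree search

**Theorem 3.1.** *Fix an integer $d\ge2$ and $\omega\in[0,1)$. Let $S$ consist of $n$ independent uniform points in a cube in $\mathbb R^d$. There is $c=c(d,\omega)>0$ such that, with probability $1-O(1/n)$, the following hold for all BSP-trees $T$.*

*(a) If $T$ has redundancy $0$ and an $\omega$-balanced root split, then $\alpha(T)\ge c\,n^{1-1/d}/\log n$.*

*(b) If $T$ has cost at most $h$ and redundancy at most $k$, then*
$$\alpha(T)\ge\frac{c}{h\log n}\Big(\frac n{k+1}\Big)^{1-1/d}.$$

The tree may be chosen after seeing the data. The reason for the bound is that a useful tree has a large total area of cuts, and any large cut passes very close to an isolated data point.

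Scale the cube to $Q=[0,L]^d$ with $L^d=n$, and call a data point *isolated* if all other data points are at distance at least $1$ from it. We use the following variant of the standard $\varepsilon$-net estimate for convex sets, proved in Appendix A.

**Lemma 3.1.** *There is $V=O(\log n)$, $V\ge1$, such that with probability $1-O(1/n)$ every convex $K\subseteq Q$ has at least $\operatorname{vol}(K)/V-1$ isolated points in its interior.*

*Proof of Theorem 3.1.* Assume that $n$ is large and that the event of Lemma 3.1 holds. Put $\alpha=\alpha(T)\ge1$, $\delta=1/(3\alpha)$ and $Q_0=[1,L-1]^d$. For an internal node $A$, let $F_A$ be the intersection of its hyperplane with $Q_0$ and the interior of its cell. We first show that every set $\mathcal A$ of internal nodes satisfies
$$k\ \ge\ \sum_{A\in\mathcal A}\left(\frac{2\operatorname{area}(F_A)}{3\alpha V}-1\right).\tag{1}$$

Let $x$ be isolated and let $q$ lie in the open ball $B(x,\delta)$. Every other data point is at distance more than $2/3>\alpha\delta$ from $q$. So $x$ is listed in every leaf whose cell meets $B(x,\delta)$. If this ball meets $F_A$, it meets the cells of both children of $A$. If that happens for $j$ nodes, the ball meets at least $j+1$ leaves, and $x$ contributes at least $j$ to the redundancy.

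The prism extending a distance $\delta$ on each side of $F_A$ is convex, lies in $Q$, and has volume $2\delta\operatorname{area}(F_A)$. The ball around any isolated point in its interior meets $F_A$. Lemma 3.1 now gives (1).

(a) By the Vapnik–Chervonenkis inequality, with probability $1-O(1/n)$ the number of points in every halfspace is within $(1-\omega)n/8$ of its volume in $Q$. Since $\operatorname{vol}(Q\setminus Q_0)=o(n)$, both sides of the root split have volume at least $(1-\omega)n/4$ in $Q_0$. The relative isoperimetric inequality for a cube states that a cut whose smaller side has volume $v$ has area $\Omega(v^{1-1/d})$. Apply (1) with $k=0$ and with $\mathcal A$ containing only the root.

(b) Suppose $3hV\le M\le c_1n$, where $c_1>0$ is a small constant. Let $\mathcal A$ consist of the nodes whose cells meet $Q_0$ in volume greater than $M$. It contains the root. It contains no leaf, since by Lemma 3.1 such a leaf would have to list more than $h$ points. Each depth contributes at most $n/M$ nodes, so $|\mathcal A|\le hn/M$.

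The splits in $\mathcal A$ cut $Q_0$ into convex pieces of volume at most $M$. By the isoperimetric inequality, a piece of volume $v$ has surface area $\Omega(v^{1-1/d})=\Omega(vM^{-1/d})$. The total surface area of the full-dimensional pieces is therefore $\Omega(nM^{-1/d})$. It also equals $\operatorname{area}(\partial Q_0)+2\sum_{\mathcal A}\operatorname{area}(F_A)$ at most, and $\operatorname{area}(\partial Q_0)\le2dn^{1-1/d}$. For small $c_1$ we obtain $\sum_{\mathcal A}\operatorname{area}(F_A)\ge c_2nM^{-1/d}$ with a constant $0<c_2\le1$. By (1),
$$k\ge\frac nM\left(\frac{2c_2M^{1-1/d}}{3\alpha V}-h\right).$$
Define $M$ by $M^{1-1/d}=3h\alpha V/c_2$, so that $M\ge3hV$. Either $M>c_1n$, or the display gives $k\ge hn/M$. In both cases $M\ge c_1n/(k+1)$, which proves (b). ☐

**Dependence on quantization and margins.** The usual splitting rules can be polynomially worse than this lower bound. The next result is proved in Appendix B.

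**Proposition 3.1.** *Fix $\omega\in[0,1)$, let $N$ be large, and consider the $n=2N$ points*
$$S=\{(\pm i,0):3\le i\le N\}\ \cup\ \{(3,\pm N/2),\ (-3,\pm N/4)\}.$$
*The line $x_1=0$ gives the unique optimal two-means partition and the unique $\omega$-balanced split of largest hard margin. It is also the kd and principal-axis split, with the median threshold placed midway. Every tree with this root split and redundancy $0$ has $\alpha\ge n/32$. The exactly balanced depth-one tree that splits along $x_1=x_2$ has $\alpha\le5$.*

The margin treats all points near the hyperplane alike. But a point with a close substitute across the hyperplane is harmless, whereas one with no substitute is not. The next section builds a tree around this distinction.

## 4 Tethered BSP-tree

Let $\mathcal N(X,s)$ be the largest size of a subset of $X$ with all pairwise distances greater than $s$.

**Definition 4.1.** *For $\kappa\ge1$, the set $S$ is $(\kappa,d)$-**packed** if $\mathcal N(X,s)\le\kappa(\Delta/s)^d$ whenever $X\subseteq S$, $\operatorname{diam}X\le\Delta$ and $0<s\le\Delta$.*

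Sets of doubling dimension $d$ are $(4^d,d)$-packed. Subsets of $\mathbb R^d$ are $(3^d,d)$-packed in every norm.

**Definition 4.2.** *Let $\sigma(S)$ be the maximum, over $y\in S$, of the number of integers $j$ such that some data point lies at a distance in $(2^j,2^{j+1}]$ from $y$.*

**Theorem 4.1.** *Let $S\subset\mathbb R^D$ be $(\kappa,d)$-packed with $d>1$. There is a BSP-tree $T$ of depth $O(\sigma(S))$ with $n$ leaves, each containing and listing exactly one data point, such that $\alpha(T)=O(n^{1-1/d})$.*

**Theorem 4.2.** *Under the same hypothesis, for every integer $0\le k<n$ there is a BSP-tree $T$ of depth $O(\sigma(S))$ with at most $n+k$ leaves, each listing one point, such that*
$$\alpha(T)=O\!\left(\Big(\frac n{k+1}\Big)^{1-1/d}\log^2\frac{2n}{k+1}\right).$$

The implied constants depend only on $\kappa$ and $d$. Stopping early only enlarges the candidate set, so Theorem 4.1 holds for every traversal depth in the search of [1].

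**Explanation of the conditions.** No assumption is made on outliers, margins or queries. The splits need not be balanced, and $\sigma(S)$ controls the query cost instead. If the *spread*, the ratio of the largest to the smallest interpoint distance, is polynomial in $n$, then $\sigma(S)=O(\log n)$.

The same holds if $S$ has a bounded expansion constant $c$, meaning that doubling the radius of a ball around a data point multiplies its count by at most $c$. The argument is the one used for cover trees [12]. If $y,z\in S$ are at distance $r$, then $B(y,r/2)$ and $B(z,r/2)$ are disjoint subsets of $B(y,2r)$, and $B(y,r/2)\subseteq B(z,2r)$. Hence $|S\cap B(y,2r)|\ge(1+c^{-2})|S\cap B(y,r/2)|$, which gives $\sigma(S)=O(c^2\log n)$.

**The construction.** A *scale* is an integer power of two. An internal node $B$ has an affine $1$-Lipschitz function $f_B$ and a threshold $b_B$, and sends $q$ left when $f_B(q)\le b_B$.

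For a node $A$, let $v_A(x)$ be the largest amount by which $x$ violates a test on the path to $A$. A left turn at $B$ contributes $(f_B(x)-b_B)_+$ and a right turn contributes $(b_B-f_B(x))_+$. At the root $v_A=0$. The function $v_A$ is $1$-Lipschitz and vanishes on the cell of $A$. Given $\rho>12$, put
$$X_A(R)=\{x\in S:v_A(x)\le R/\rho\}.$$
These sets shrink as $R$ decreases and as $A$ descends. We call Algorithm 1 at the root with a scale $R\ge\operatorname{diam}S$.

> **Algorithm 1** Build$(A,R)$
>
> 1. While $\operatorname{diam}X_A(R)\le R$:
>    - if $|X_A(R)|=1$ or $X_A(R/2)=\emptyset$, make $A$ a leaf of scale $R_A=R$, list any one point of $X_A(R)$, and return;
>    - otherwise set $R\leftarrow R/2$.
> 2. Set $R_A=R$ and $X_A=X_A(R)$. Take a diametral pair $a,a'$ of $X_A$ and set $f_A(x)=\langle x-a,a'-a\rangle/\|a'-a\|$.
> 3. Choose $b_A\in I_A=[R_A/3,2R_A/3]\setminus f_A(S)$.
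> 4. Call Build on both children with scale $R_A$.

By induction, each internal node has $R_A<\operatorname{diam}X_A\le2R_A$. Each child retains $a$ or $a'$, so the sets tested by the loop are nonempty. Put $g=\lceil\kappa8^d\rceil$.

**Lemma 4.1.** *For any choice of thresholds, each path has at most $g$ internal nodes of any one scale, the depth is at most $2g\sigma(S)$, and $\alpha(T)\le2\rho+1$.*

*Proof.* At an internal node of scale $R$ on a path, record whichever of $a,a'$ is on the side not taken. All points in the later sets $X_A$ are at distance at least $R/3-R/\rho>R/4$ from it. The points recorded at scale $R$ lie in a set of diameter at most $2R$, so there are at most $g$ of them. Scales of internal nodes are at least half the smallest interpoint distance, so the tree is finite.

The point $y$ listed at a leaf belongs to $X_B$ for every ancestor $B$. One point of the diametral pair of $B$ is at a distance in $(R_B/2,2R_B]$ from $y$. So at most $2\sigma(S)$ scales occur among the ancestors.

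Let $q$ reach a leaf $A$ listing $y$, and let $x$ be a nearest neighbor of $q$, at distance $r$. Then $v_A(x)\le r$. If $r\le R_A/(2\rho)$, then $x\in X_A(R_A/2)$. The stopping rule then forces $|X_A(R_A)|=1$, so $y=x$.

Otherwise take the scale $R\ge R_A$ with $R/(2\rho)<r\le R/\rho$. Some node $B$ on the path has $\operatorname{diam}X_B(R)\le R$, because either $R$ passed the loop test or $R\ge\operatorname{diam}S$. Both $x$ and $y$ lie in $X_A(R)\subseteq X_B(R)$. Hence $\|q-y\|\le r+R\le(2\rho+1)r$. ☐

**Tethers.** It remains to choose thresholds so that few leaf cells contain no data. Call the data points in the cell of $A$ its *residents*. Call the other points of $X_A(R)$ its *ghosts* at scale $R$.

For each $R\le R_A$ we maintain a directed forest on $X_A(R)$. Residents have no outgoing edge. A ghost either has one outgoing edge, its *tether*, or is *loose*. The root has no ghosts.

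When $A$ is split, order the data by $f=f_A$, breaking ties in a fixed way, and write $b=b_A$. At scale $R$ the right child receives the points of $X_A(R)$ with $f\ge b-R/\rho$.

- Such a point with $f<b$ *spills* into the right child. There it gets a new tether to a later point of $X_A(R)$. The proofs below specify this point and ensure that it exists.
- A point with $f>b$ keeps its status. The exception is a ghost whose tether ends at a point with $f<b$. That tether is *severed*, and the ghost becomes loose.

The left child is symmetric. No cycle arises, since new tethers follow the order and inherited tethers never lead to a point that has just spilled. Each tether and each loose ghost is inherited by at most one child.

**Lemma 4.2.** *Exactly $n$ leaves have a resident. The number of other leaves is at most the total number of severed tethers.*

*Proof.* By Lemma 4.1 a resident of a leaf must be its listed point, so distinct data points reside in distinct leaves. At a leaf $A$ without residents, $X_A(R_A)$ is nonempty, and following tethers ends at a loose ghost. That ghost became loose when a tether was severed, and has since been passed down a single path. ☐

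We also use a classical packing observation (compare [13]). Order a subset $X\subseteq X_A$, and let $w^+(x)$ and $w^-(x)$ be the distances from $x$ to the nearest later and nearest earlier point of $X$. Set them to $0$ if there is no such point. Points with $w^+>s$ are pairwise more than $s$ apart, and likewise for $w^-$. Thus $w^\pm\le2R_A$ and
$$\#\{x\in X:w^\pm(x)>s\}\le\mathcal N(X_A,s)\le\kappa(2R_A/s)^d\qquad(0<s\le2R_A).\tag{2}$$

Below, $C,C_1,C_2$ depend only on $\kappa$ and $d$, and $C$ may change from line to line. The constant $C_0\ge\max(144,2g)$ is chosen last.

*Proof of Theorem 4.1.* Set $\rho=C_0n^{1-1/d}$. Let $A$ have $n_A$ residents, and define $w^\pm$ on the set of residents. A spilling resident is tethered to its nearest later resident (for the right child) or nearest earlier resident (for the left child). Call these $w^\pm$-defining pairs *links*. By (2),
$$W:=\sum_x\big(w^+(x)+w^-(x)\big)\le2\int_0^{2R_A}\min\{n_A,\kappa(2R_A/s)^d\}\,ds\le Cn_A^{1-1/d}R_A .$$

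We choose $b\in I_A$ with four properties.

*(U1)* The first and last residents satisfy $|f(x)-b|>R_A/\rho$.

*(U2)* For every $\delta>0$, the residents with $|f(x)-b|\le\delta$ number at most $C_1n_A\delta/R_A$, and their weights $w^++w^-$ sum to at most $C_1n_A^{1-1/d}\delta$.

*(U3)* The split separates at most $C_1n_A^{1-1/d}$ links.

*(U4)* For every tether $e$ of $A$ at scale $R_A$, viewed as a segment, $b$ is more than $R_A/\rho$ away from $f(e)$.

As long as these choices are possible, the following holds by induction. No ghost is loose, so by (U4) no ghost spills. Spilling residents have targets by (U1). Each ghost has the same tether at every scale at which it is present, so (U4) prevents severing at every scale. Lemmas 4.1 and 4.2 then give the theorem.

We now show that $b$ exists. The Hardy–Littlewood maximal inequality states that, for a finite measure $\mu$ on $\mathbb R$, the set of $b$ with $\sup_\delta\mu([b-\delta,b+\delta])/\delta>\lambda$ has length at most $6\mu(\mathbb R)/\lambda$. Apply it to the images under $f$ of the counting measure and the weighted measure. This shows that (U2) excludes length at most $CR_A/C_1$. The number of separated links has integral at most $W$ over $b$, so (U3) also excludes at most $CR_A/C_1$. Property (U1) excludes at most $4R_A/\rho$. Fix $C_1$ so that these lengths total at most $R_A/10$.

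For (U4), consider the tethers of $A$ at scale $R_A$ that were created at a given ancestor $B$. Their tails satisfy $|f_B-b_B|\le R_A/\rho$. By (U2) at $B$, their total length is at most $C_1n_B^{1-1/d}R_A/\rho$.

If such a tether does not cross the split of $B$, its head also spilled at $B$ and still has the tether it received there. So every connected component of these tethers contains a link separated at $B$. By (U3) there are at most $C_1n_B^{1-1/d}$ components. Each projects under $f_A$ onto an interval no longer than the component. These tethers therefore exclude length at most
$$3C_1n_B^{1-1/d}R_A/\rho.\tag{3}$$

Let $B_0$ be the highest ancestor that contributes a tether, and let $x$ be the tail of one such tether. For each $B$ on the path from $B_0$ to $A$ we have $x\in X_B$. So all residents of $B$ lie within $2R_B$ of $x$, and satisfy $|f_{B_0}-b_{B_0}|\le3R_B$. Property (U2) at $B_0$ gives $n_B\le3C_1nR_B/R_{B_0}$.

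There are at most $g$ such nodes per scale, so $\sum_Bn_B^{1-1/d}\le Cn^{1-1/d}$ by a geometric series. Summing (3), property (U4) excludes at most $CR_A/C_0\le R_A/10$. Since $I_A$ has length $R_A/3$, a valid threshold exists. ☐

With a smaller $\rho$ we cannot avoid every tether. We will protect the long ones and cut the others at random. The count needs the following lemma, proved in Appendix C.

**Lemma 4.3.** *Suppose $\rho\ge2g$ and each $b_A$ is random, with conditional density at most $6/R_A$ given the earlier choices. Then for $0<t\le1/g$,*
$$\mathbb E\sum_{A\ \mathrm{internal}}\mathcal N(X_A,tR_A)\le Cn\log(2/t).$$

*Proof of Theorem 4.2.* Set
$$\theta=\frac1g\Big(\frac{k+1}n\Big)^{1/d},\qquad J=\log\frac2\theta,\qquad\rho=C_0\,\theta^{1-d}J^2 .$$
Lemma 4.1 gives the required depth and factor.

A point that spills at scale $R$ is now tethered to the nearest later (or earlier) point of $X_A(R)$. Write $w_R^\pm$ for these distances, which obey (2). A tether of length $\ell$ and scale $R$ created at $A$ is *protected* if $\min(\ell,R)>\theta R_A$. Call $b\in I_A$ *admissible* if it has three properties.

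*(T1)* For each $R\le R_A$ with $X_A(R)\neq\emptyset$, the first and last points of $X_A(R)$ satisfy $|f(x)-b|>R/\rho$.

*(T2)* The protected tethers created by the split, over all scales, satisfy $\sum\ell/R\le C_2/(C_0J)$.

*(T3)* No protected tether is severed.

Suppose that all ancestors used admissible thresholds, and let $b$ be uniform in $I_A$. We show that each property fails with probability at most $1/6$.

Property (T1), which ensures that all targets exist, excludes length at most $\sum_{R\le R_A}4R/\rho=8R_A/\rho$. This suffices because $\rho\ge144$.

For (T2), fix a scale $R$ and a sign. By (2), the distances $w_R^\pm$ that exceed $\theta R_A$ sum to at most
$$\theta R_A\,\kappa(2/\theta)^d+\int_{\theta R_A}^{\infty}\kappa(2R_A/s)^d\,ds\le C\theta^{1-d}R_A.$$
A point spills into a given child with probability at most $3R/(\rho R_A)$, and at most $J$ scales lie in $(\theta R_A,R_A]$. So the sum in (T2) has mean at most $CJ\theta^{1-d}/\rho=C/(C_0J)$. Choose $C_2$ by Markov's inequality.

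For (T3), a protected tether of $A$ at scale $R$ was created at an ancestor $B$ with $\theta R_B<R\le R_A\le R_B$. There are at most $gJ$ such ancestors. By (T2), each contributes total length at most $C_2R_A/(C_0J)$. The probability of severing one is thus at most $3gC_2/C_0\le1/6$.

The admissible set therefore has length at least $R_A/6$. Draw $b_A$ uniformly from it, so that Lemma 4.3 applies.

A given potential tether of length $\ell$ and scale $R$ is created at $A$ with conditional probability at most $6R/(\rho R_A)$. It then travels down one path. It can be severed only at nodes $B$ with $R_B\ge R$, each time with conditional probability at most $6\ell/R_B$. With at most $g$ nodes per scale, it is eventually severed with probability at most
$$\min\{1,12g\ell/R\}\le12g\min(\ell,R)/R.$$

Only unprotected tethers are severed. For a fixed node, scale and sign, (2) bounds the sum of $\min(\ell,R)$ over unprotected potential tethers by $\int_0^{\min(R,\theta R_A)}\mathcal N(X_A,s)\,ds$. At most $\log(2R_A/s)$ scales lie in $(s,R_A]$. Sum over nodes, scales and signs, substitute $s=tR_A$, and apply Lemma 4.3:
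$$\mathbb E[\#\text{severed}]\le\frac{144g}{\rho}\int_0^\theta\log\frac2t\ \,\mathbb E\sum_A\mathcal N(X_A,tR_A)\,dt\le\frac{Cn\theta J^2}{\rho}=\frac{Cn\theta^d}{C_0}\le\frac{k+1}2 .$$
With probability at least $1/2$, at most $k$ tethers are severed. Lemma 4.2 completes the proof. ☐

**Axis-parallel splits.** The proofs work in any norm, provided $f_A$ is affine and $1$-Lipschitz with $f_A(a)=0$ and $f_A(a')=\|a'-a\|$. In the $\ell_\infty$ norm, a signed and shifted coordinate has these properties. For $S\subset\mathbb R^d$, both theorems therefore hold with axis-parallel splits, at the price of a factor $\sqrt d$ in the Euclidean approximation. Uniform samples have polynomial spread with probability $1-O(1/n)$, so Theorem 3.1(b) gives the following.

**Corollary 4.1.** *Fix an integer $d\ge2$ and a sufficiently large constant $C$. For $n$ uniform points in a cube in $\mathbb R^d$, the following holds with probability $1-O(1/n)$ for all $0\le k<n$. The least approximation factor among BSP-trees with cost at most $C\log n$ and redundancy at most $k$ is within a factor $O(\log^2n)$ of $(n/(k+1))^{1-1/d}$. The upper bound is attained with axis-parallel splits.*

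For axis-parallel trees with no duplicates, Theorem 4.1 is tight up to a constant. For $n=b^d$ with integer $b\ge3$, Laber and Murtinho [9, Fact 1 and Lemma 1] construct $n$ points in $\mathbb R^d$ at mutual distance at least $n^{1-1/d}/2$, with each coordinate a permutation of $0,\dots,n-1$. Any axis-parallel root split of this set separates some data point from a query within distance $1$ of it. This forces $\alpha\ge n^{1-1/d}/2-1$.

## 5 Conclusions and future directions

For data of fixed dimension $d\ge2$ and polynomial spread, the best worst-case factor at logarithmic query cost is $(n/(k+1))^{1-1/d}$, up to logarithmic factors. Optimizing quantization and hard margins does not achieve it. Our splits use only the direction of a diameter, or a coordinate axis when $D=d$. The gain comes from the thresholds, which weigh each nearby point by its distance to a substitute, at every distance from the hyperplane.

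Three questions remain. The bounds for general hyperplanes differ by logarithmic factors, so Theorem 3.1(b) is informative only when $n/(k+1)$ exceeds a power of $\log n$. That bound also weakens as the cost grows, and we do not know whether deep, very unbalanced trees can achieve a smaller exponent. Finally, we have not determined the corresponding trade-off for the rank error studied in [1].

## A Proof of Lemma 3.1

Let $V=C\log n$ for a large constant $C$. A convex set $K$ can be sliced to give $\lfloor\operatorname{vol}(K)/V\rfloor$ convex pieces of volume $V$ with disjoint interiors. It suffices to find an isolated point inside each piece.

By John's theorem, a piece contains an ellipsoid $E$ of volume at least $d^{-d}V$. Its semi-axes are at most $\sqrt d\,L$, so each is $\Omega(L^{1-d})=\Omega(1/n)$. Take a largest simplex in the concentric half-size ellipsoid and round its vertices to the grid $n^{-2}\mathbb Z^d$. In coordinates where $E$ is the unit ball, the vertices move by $O(1/n)$. For large $n$ the rounded simplex lies in $E$ and has volume at least $c_dV$. There are $n^{O(1)}$ grid simplices in $Q$.

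Fix such a simplex $\Delta$, and first replace $S$ by a Poisson process of intensity one on $Q$. Divide the unit lattice cubes into $3^d$ classes by their corners modulo $3$. One class covers at least a $3^{-d}$ fraction of $\Delta$. For cubes $U$ in this class, the concentric cubes $U^+$ of side $3$ have disjoint interiors.

Consider the event that $U^+$ contains exactly one point and that this point is interior to $U\cap\Delta$. It has probability at least $e^{-3^d}\operatorname{vol}(U\cap\Delta)$, and it makes the point isolated. These events are independent, so none occurs with probability at most $e^{-\Omega(V)}$.

Conditioning the process on having exactly $n$ points recovers $S$ and multiplies probabilities by $O(\sqrt n)$. For large $C$, a union bound over the simplices proves the lemma. ☐

## B Proof of Proposition 3.1

The set has mean zero and diagonal covariance. The first coordinate has the larger range and the larger variance, which settles the *kd* and principal-axis splits.

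For large $N$, an $\omega$-balanced line separates two consecutive points on the horizontal axis. Its margin is therefore at most $3$, with equality only for the bisector of $(\pm3,0)$.

For two-means, encode a nontrivial partition by signs $s_x\in\{\pm1\}$. Write $\sum s_xx=(Z,Y)$, with $Z\ge0$ after a global change of sign. Since the data are centered, the decrease in mean quantization error is
$$G(s)=\frac{Z^2+Y^2}{n^2-(\sum s_x)^2}.$$
On each side, the sorted absolute first coordinates are $z_i=\max(3,i)$ for $1\le i\le N$. The vertical split has $Z_0=2\sum z_i>N^2$ and $G_0=Z_0^2/n^2>N^2/4$.

Let $s$ differ from the vertical split on $f_+$ points of the right side and $f_-$ points of the left, with $f_++f_-\ge1$. Put $\lambda=Z/Z_0$, so that $\lambda\le1-6/Z_0$. Since $z_i/(2i-1)$ decreases, $\sum_{i\le f}z_i\ge(f/N)^2Z_0/2$. Hence
$$\lambda\le1-\frac{f_+^2+f_-^2}{N^2}\le1-\frac{(\sum s_x)^2}{n^2}.$$
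The $Z^2$ term of $G(s)$ is therefore at most $\lambda G_0$.

If $\lambda\ge1/2$, then $|Y|\le3N/2$ bounds the $Y^2$ term by $4.5N^2/n^2<6Z_0/n^2\le(1-\lambda)G_0$. If $\lambda<1/2$, the $Y^2$ term is at most the variance of the second coordinate, which is $5N/16<G_0/2$. In both cases $G(s)<G_0$. The optimal centroids are $(\pm Z_0/n,0)$, and their bisector is $x_1=0$.

The query $(-1,N/2)$ is at distance $4$ from $(3,N/2)$ and at least $N/4$ from every data point on the left. This gives $\alpha\ge N/16=n/32$.

For large $N$, the diagonal has $N$ points on each side, and every $x\in S$ is at distance at least $\|x\|/2$ from it. If it separates a query $q$ from its nearest neighbor $x$, then $d_q^*\ge\|x\|/2$. The side of $q$ contains one of $(\pm3,0)$, whose norm is at most $\|x\|$. The returned distance is thus at most $d_q^*+2\|x\|\le5d_q^*$. ☐

## C Proof of Lemma 4.3

For each scale $s$, choose a maximal set $Y_s\subseteq S$ with pairwise distances greater than $s$, in such a way that $Y_{2s}\subseteq Y_s$. Let $\tau$ be the power of two in $(t/4,t/2]$. Call a pair $(z,R)$ *busy* if $z\in Y_{\tau R}$ and some data point lies at a distance in $(R/2,3R]$ from $z$.

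Let $A$ be an internal node of scale $R$. Points of $X_A$ that are more than $tR$ apart have distinct nearest points $z\in Y_{\tau R}$. Each such pair $(z,R)$ is busy, as witnessed by one of $a,a'$. Moreover $v_A(z)\le R/\rho+\tau R\le R/g$. Therefore
$$\sum_A\mathcal N(X_A,tR_A)\le\sum_{(z,R)\ \mathrm{busy}}M(z,R),\tag{4}$$
where $M(z,R)$ counts the internal nodes of scale $R$ with $v_A(z)\le R/g$.

**The number of busy pairs.** Each $z$ lies in $Y_{\tau R}\setminus Y_{8R}$ for at most $\log(8/\tau)$ scales $R$. Now let $(z,R)$ be busy with $z\in Y_{8R}$. Choose $y\in Y_{R/4}$ within $R/4$ of the witness. Then $0<\|y-z\|<4R$, so $y\notin Y_{4R}$.

A point $y$ lies in $Y_{R/4}\setminus Y_{4R}$ for at most four scales. The pair $(y,R)$ determines $z$, because points of $Y_{8R}$ are more than $8R$ apart. So there are at most $n(\log(8/\tau)+4)=O(n\log(2/t))$ busy pairs. They do not depend on the thresholds.

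**The multiplicity of a pair.** Fix $(z,R)$. Build the tree in rounds $(R',i)$, with the scale $R'$ decreasing and $i=1,\dots,g$. In round $(R',i)$, split every node that is the $i$th internal node of scale $R'$ on its path. Let $Z$ count the current unsplit nodes, including leaves, with $v_A(z)\le R/g$. Initially $Z=1$.

An uncounted node has no counted child. A counted node that is split has at least one counted child. It has two only if $|f_A(z)-b_A|\le R/g$, which has conditional probability at most $12R/(gR')$. So $Z$ never decreases, and after round $(R,g)$,
$$\mathbb EZ\le\prod_{R'\ge R}\Big(1+\frac{12R}{gR'}\Big)^{g}\le e^{24}.$$
Each of the $g$ rounds of scale $R$ splits at most $Z$ counted nodes. Hence $\mathbb EM(z,R)\le ge^{24}$, and (4) gives the lemma. ☐
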